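# Doubly Exponentially Small Permanents and the Degree Bounds for Linear Programming over the Algebraic Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Beling control the precision of linear programs with algebraic coefficients by showing that a nonzero determinant of algebraic integers has magnitude at least $2^{(1-d)L}$. Here $L$ measures the conjugates of the entries, and $d$, the degree of the field that the entries generate jointly, can be exponential in the input length. Their argument applies equally to the permanent. We show that for permanents it is sharp up to a factor polylogarithmic in $d$ in the exponent, even when the order of the matrix and the degrees of its individual entries are polylogarithmic in $d$. In particular, for a fixed $\varepsilon>0$ and infinitely many $E$, a matrix of real algebraic integers described by $E$ bits has a nonzero permanent of magnitude at most $2^{-2^{E^{\varepsilon}}}$.

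The construction also gives sparse $E$-bit linear programs whose coefficients have polylogarithmic degree and whose optimal value is nonzero and of magnitude at most $2^{-E^{2-o(1)}}$. Finally, we prove that replacing $d$ in the Adler–Beling vertex bound by a polynomial in the dimension and the individual degrees would imply a $2^{n^{\varepsilon}}$ lower bound on the determinantal complexity of the permanent over the rationals. Whether determinants themselves can be doubly exponentially small remains open.

**Key Words.** Linear programming, Algebraic numbers, Separation bounds, Permanent, Theta functions.

## 1. Introduction

An exact algorithm for a linear program (LP) must tell small numbers from zero. For rational data this is inexpensive, since every nonzero minor of an $E$-bit instance has magnitude at least $2^{-O(E)}$. For irrational data, the precision required is a central part of the problem.

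Adler and Beling [1] treated LPs whose coefficients are real algebraic numbers. They attach two parameters to an instance: its conjugate size $L$, and the degree $d$ of the field generated by all its coefficients. They prove that nonzero minors have magnitude at least $2^{(1-d)L}$ and that vertices have norm at most $2^{dL}$. From this they obtain an algorithm that is polynomial in the dimension, $d$, and $L$. Beling [2] develops the corresponding theory for Turing machines.

When real arithmetic has unit cost, both parameters are now known to be unnecessary. A strongly polynomial algorithm was given by OpenAI in 2026 and improved by Li, Tang, and Fang [13]. This does not settle the Turing model, in which a single comparison of algebraic numbers may be expensive (see Elder [5]). There the parameter $d$ is the main difficulty: $k$ coefficients, each of small degree, can generate a field whose degree is exponential in $k$. The guarantee of [1] is then doubly exponentially small. We ask whether such values really occur, or whether the individual degrees could be used in place of $d$.

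The underlying norm inequality is easily seen to be nearly sharp for numbers specified by $d$ coordinates, but these have long descriptions. Doubly exponentially small values also arise from nested radicals and repeated squaring [4], but these are not polynomials of low degree in numbers of low degree. For such polynomials, with short descriptions, pigeonhole arguments give only singly exponential examples. The same is true of the constructions of Qian and Wang [17] for sums of square roots. For the power-series analogue of those sums, Kayal and Saha [8] prove that polynomial precision suffices. We know of no earlier example of this kind that requires superpolynomial precision.

In this paper we give such an example. The proof of the determinant bound in [1] ignores the signs in the expansion of the determinant, and so it bounds the permanent as well. We construct matrices of real algebraic integers with

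$$2^{(1-d)L}\le |\operatorname{per}B|\le 2^{-dL/(\log d)^{O(1)}},$$

where $d$ is arbitrarily large, while the order of $B$ and the degree of each entry are at most $(\log d)^{O(1)}$. Thus no argument that is indifferent to those signs can substantially improve the dependence on $d$.

For LPs we prove a weaker unconditional statement: sparse instances whose coefficients have polylogarithmic degree can require nearly quadratic precision. We also prove that a polynomial vertex bound in terms of the individual degrees would imply Valiant's permanent-versus-determinant conjecture [19] over the rationals, with a lower bound of $2^{n^\varepsilon}$. The best lower bound known to us for that problem is cubic [16]. We do not construct a doubly exponentially small determinant.

The ingredients are classical. Averaging a theta function over $N$ equally spaced points cancels its initial terms and leaves a quantity of order $q^{N^2/8}$. Modular functions have been used to produce very small algebraic numbers at least since Ramanujan [18]. Our contribution is to take $N$ to be a product of small primes and to express this average as a short permanent in numbers of low degree, by means of an identity of Frobenius [6] and Valiant's completeness theorem. The general idea that a bound on the zeros of succinct polynomials forces the permanent to be hard comes from work on $\tau$-conjectures; see Koiran [10] and Hrubeš [7].

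Section 2 collects the algebraic and modular facts we need. Section 3 constructs the permanents. Section 4 gives the consequences for linear programming, and Section 5 contains some remarks.

## 2. Algebraic Preliminaries

We begin with the measures of size used in [1]. Logarithms are to base 2.

**DEFINITION.** The *conjugate norm* $S(\alpha)$ of an algebraic integer $\alpha$ is the largest magnitude of a conjugate of $\alpha$. Let $B$ be a nonzero $n\times n$ matrix of algebraic integers. We write $T(B)$ for the largest conjugate norm of an entry, $D(B)$ for the largest degree of an entry, and $\deg(B)$ for the degree of the field generated by all the entries. We put $L(B)=n\log(nT(B))$. For nonsingular $B$ this is the *conjugate size* of [1].

**PROPOSITION 2.1** [1, Proposition 3.1]. *For algebraic integers $\alpha,\beta$ we have $S(\alpha\pm\beta)\le S(\alpha)+S(\beta)$ and $S(\alpha\beta)\le S(\alpha)S(\beta)$. If $\alpha\ne0$ has degree at most $d$, then $|\alpha|\ge S(\alpha)^{1-d}$.*

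Both $\det B$ and $\operatorname{per}B$ have conjugate norm at most $n!\,T(B)^n\le2^{L(B)}$. This gives the following bound, which for determinants is in [1, Proposition 3.2].

**COROLLARY 2.1.** *Each of $\det B$ and $\operatorname{per}B$ is zero or has magnitude at least $2^{(1-\deg(B))L(B)}$.*

We produce permanents by Valiant's theorem [19]. See [3, Chapter 2] for a proof and [9] for a discussion of the constants it uses.

**PROPOSITION 2.2.** *There is a finite set $\Lambda\subset\mathbb Q$ with the following property. Let $\Phi(X,Y)$ be given by a formula in $+$ and $\times$ with $s\ge2$ leaves, each a variable or $\pm1$, where $Y$ consists of $t\le s$ variables. Then $\sum_{Y\in\{0,1\}^t}\Phi(X,Y)$ is the permanent of a matrix of order $s^{O(1)}$ whose entries are variables from $X$ or members of $\Lambda$.*

We next introduce the function from which our numbers are built.

**DEFINITION.** For $\operatorname{Im}\tau>0$ and rational $s$, write $q^s=e^{2\pi is\tau}$. Let $\eta=q^{1/24}\prod_{n\ge1}(1-q^n)$, and let

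$$\varphi(z)=\varphi(z,\tau)=2q^{1/12}\sin(\pi z)\prod_{n\ge1}(1-q^ne^{2\pi iz})(1-q^ne^{-2\pi iz}).$$

Thus $\varphi$ is Jacobi's odd theta function divided by $\eta$. Its zeros are the points of $\mathbb Z+\mathbb Z\tau$. Parts (i)–(iii) below are standard (see [11], [12], [15]), and (iv) is due to Frobenius [6].

**PROPOSITION 2.3.**

(i) $\eta\,\varphi(\tfrac12+z)=2\sum_{\ell>0\text{ odd}}q^{\ell^2/8}\cos(\ell\pi z)$.

(ii) $\varphi(z+1)=-\varphi(z)$ *and* $\varphi(z+\tau)=-e^{-\pi i(\tau+2z)}\varphi(z)$.

(iii) *For $\gamma=\begin{pmatrix}\gamma_1&\gamma_2\\ \gamma_3&\gamma_4\end{pmatrix}\in SL_2(\mathbb Z)$,*

$$\varphi\Big(\frac{z}{\gamma_3\tau+\gamma_4},\gamma\tau\Big)=\chi(\gamma)\,e^{\pi i\gamma_3z^2/(\gamma_3\tau+\gamma_4)}\varphi(z,\tau),$$

*where $\chi(\gamma)$ is a twelfth root of unity that equals 1 when $\gamma\equiv I\pmod{12}$.*

(iv) *Whenever the denominators are nonzero,*

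$$\det\Big[\frac{\varphi(\lambda+x_r+y_s)}{\varphi(x_r+y_s)}\Big]_{r,s=1}^k=\varphi(\lambda)^{k-1}\,\varphi\Big(\lambda+\sum_r(x_r+y_r)\Big)\,\frac{\prod_{r<s}\varphi(x_r-x_s)\varphi(y_r-y_s)}{\prod_{r,s}\varphi(x_r+y_s)}.$$

Let $j=q^{-1}+744+\cdots$ be the modular invariant. Let $\mathcal F_M$ be the field of modular functions of level $M$ whose expansions in $q^{1/M}$ have coefficients in $\mathbb Q(e^{2\pi i/M})$.

**PROPOSITION 2.4** [12, Chapter 6]. *The extension $\mathcal F_M/\mathbb Q(j)$ is Galois with group $GL_2(\mathbb Z/M)/\{\pm I\}$. The class of $\gamma\in SL_2(\mathbb Z)$ acts by $f\mapsto f\circ\gamma$. The class of $\operatorname{diag}(1,t)$ acts by the map $\sigma_t$ that sends $e^{2\pi i/M}$ to $e^{2\pi it/M}$ in the coefficients of the expansion.*

**DEFINITION.** A member of $\mathcal F_M$ is *integral* if it is integral over $\mathbb Z[j]$. A point $\tau=iy$ is *admissible* if $y\ge1$ and $j(\tau)\in\mathbb Z$. For such a point we put $\rho=1/q=e^{2\pi y}$.

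The point $i$ is admissible, since $j(i)=1728$. Because $j(iy)$ is real, continuous, and unbounded, there are admissible points with $\rho$ arbitrarily large. We always have $\rho\ge e^{2\pi}>2^9$.

**PROPOSITION 2.5.** *Let $\tau$ be admissible.*

(i) *If $f\in\mathcal F_M$ is integral, then $f(\tau)$ is an algebraic integer. Each of its conjugates equals $f'(\tau)$ for some conjugate $f'$ of $f$ over $\mathbb Q(j)$.*

(ii) *If integral functions $f_1,\dots,f_r\in\mathcal F_M$ are fixed by a subgroup of index $h$ in the Galois group, then $\mathbb Q(f_1(\tau),\dots,f_r(\tau))$ has degree at most $h$.*

**PROOF.** Integral functions have no poles in the upper half-plane. The minimal polynomial $\prod_{f'}(X-f')$ has coefficients in $\mathbb Z[j]$, and evaluating it at $\tau$ proves (i). The field in (ii) is generated by some integer linear combination of the values. The same combination of the functions has at most $h$ conjugates, so (ii) follows from (i). □

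## 3. Small Permanents of Algebraic Integers

Our first task is to bound the values of $\varphi$ at rational points. These are the Siegel functions of [11]. We include the proof because we need bounds that are uniform in the denominator. Write $\varphi_x$ for the function $\tau\mapsto\varphi(x,\tau)$.

**PROPOSITION 3.1.** *Let $M\ge2$ and $x\in\frac1M\mathbb Z$.*

(i) *The function $\varphi_x$ is an integral member of $\mathcal F_{12M^2}$. If $x\notin\mathbb Z$, so is $M/\varphi_x$.*

(ii) *At an admissible point these functions take real values, with conjugate norms at most $\rho$ and $M^3\rho$, respectively.*

(iii) *If $\gamma\in SL_2(\mathbb Z)$ satisfies $\gamma\equiv I\pmod{12}$ and $12M^2\mid\gamma_3$, then $\varphi_x\circ\gamma=\varphi_{\gamma_4x}$. If $t\equiv1\pmod4$ is prime to $12M^2$, then $\sigma_t\varphi_x=\varphi_{tx}$.*

**PROOF.** We may assume $x\notin\mathbb Z$, since otherwise $\varphi_x=0$. For $(u,v)\in\frac1M\mathbb Z^2\setminus\mathbb Z^2$, put

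$$g_{u,v}(\tau)=e^{\pi iu(u\tau+v)}\varphi(u\tau+v,\tau),$$

so that $\varphi_x=g_{0,x}$. Parts (ii) and (iii) of Proposition 2.3 give

$$g_{u+1,v}=-e^{-\pi iv}g_{u,v},\qquad g_{u,v+1}=-e^{\pi iu}g_{u,v},\qquad g_{u,v}\circ\gamma=\chi(\gamma)\,g_{(u,v)\gamma}.\tag{1}$$

With $w=e^{2\pi iv}$, the definition of $\varphi$ gives

$$g_{u,v}=i\,e^{\pi iv(u-1)}\,q^{(u^2-u)/2+1/12}\,(1-q^uw)\prod_{n\ge1}(1-q^{n+u}w)(1-q^{n-u}w^{-1}).\tag{2}$$

By (1), shifting $u$ or $v$ by a multiple of $2M$ leaves $g_{u,v}$ unchanged. Hence $g_{u,v}$ is invariant under every $\gamma\equiv I\pmod{12M^2}$. Together with (2), this shows that $g_{u,v}\in\mathcal F_{12M^2}$ and that $\sigma_tg_{u,v}=i^{t-1}g_{u,tv}$. Since $(0,x)\gamma=(\gamma_3x,\gamma_4x)$, statement (iii) follows.

These formulas also show that every conjugate of $\varphi_x$ is a root of unity times some $g_{u,v}$ with $0\le u,v<1$ and $(u,v)\ne(0,0)$. Such a function has no zeros or poles in the upper half-plane. By (2), both $g_{u,v}$ and $M/g_{u,v}$ have expansions with algebraic integer coefficients; when $u=0$ we use the fact that $1-w$ divides $M$. The elementary symmetric functions of the conjugates of $\varphi_x$, or of $M/\varphi_x$, therefore lie in $\mathbb Q[j]$ and have integer expansions. Since $j$ has an integer expansion with leading term $q^{-1}$, they lie in $\mathbb Z[j]$. This proves (i).

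At an admissible point $\varphi_x$ is clearly real. For $(u,v)$ as in the last paragraph, the power of $q$ in (2) lies between $\rho^{-1/12}$ and $\rho^{1/24}$. Each of $|1-q^uw|$ and $|1-q^{1-u}w^{-1}|$ lies between $1/M$ and $2$, because $1-e^{-2\pi/M}\ge1/M$ and $2\sin(\pi/M)\ge1/M$. The product of the remaining factors has magnitude between $\prod(1-q^n)^2\ge\frac12$ and $\prod(1+q^n)^2\le2$. Thus

$$1/(M^2\rho)\le|g_{u,v}(\tau)|\le\rho,$$

and (ii) follows from Proposition 2.5. □

We now fix the data of the construction. Let $k\ge2$, let $p_1<\dots<p_k$ be the first $k$ primes greater than 3, and put

$$N=p_1p_2\cdots p_k.$$

Then $N\ge5^k$, while $p_k=O(k\log k)$. Throughout, constants implied by $O(\cdot)$ are absolute; in particular, they do not depend on $\tau$.

Let $R$ be the least power of 2 greater than $4k$. For $1\le r\le k$ and $a\in\mathbb Z/p_r$, put

$$x_r(a)=\frac{2a}{p_r}+\frac rR,\qquad y_r=\frac rR,\qquad \lambda=\frac12-\frac{k(k+1)}R.$$

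The number $x_r(a)$ is defined modulo 2, which is a period of $\varphi$.

Each number $x_r(a)+y_s$ has an even denominator in lowest terms, and so do $x_r(a)-x_s(b)$ and $y_r-y_s$ when $r\ne s$. Also $\lambda\notin\mathbb Z$, because the largest power of 2 dividing $k(k+1)$ is at most $k+1<R/2$. Hence $\varphi$ vanishes at none of these numbers. Define

$$F_{rs}(a)=\varphi(\lambda+x_r(a)+y_s)\prod_{s'\ne s}\varphi(x_r(a)+y_{s'}),\qquad G_{rs}(a,b)=\frac{p_rp_sR}{\varphi(x_r(a)-x_s(b))},$$

where $r<s$ in the second definition.

There are $k^{O(1)}$ of these functions, and each is integral of level $k^{O(1)}$. By Propositions 2.4, 2.5, and 3.1, their values at an admissible point are real algebraic integers of degree $k^{O(1)}$ and conjugate norm at most $\rho^{k^{O(1)}}$. The next result exhibits an extremely small polynomial in these values.

**PROPOSITION 3.2.** *At every admissible point, the number*

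$$Z=\sum_{a_1\in\mathbb Z/p_1}\cdots\sum_{a_k\in\mathbb Z/p_k}\det\big[F_{rs}(a_r)\big]_{r,s=1}^k\ \prod_{r<s}G_{rs}(a_r,a_s)\tag{3}$$

*satisfies $0<|Z|\le\rho^{-N^2/8+k^{O(1)}}$.*

**PROOF.** Apply Proposition 2.3(iv) with $x_r=x_r(a_r)$, and multiply row $r$ by $\prod_s\varphi(x_r+y_s)$. The summand in (3) becomes

$$\kappa\,\varphi\Big(\frac12+\sum_r\frac{2a_r}{p_r}\Big),\qquad\text{where}\quad\kappa=\varphi(\lambda)^{k-1}\prod_{r<s}p_rp_sR\,\varphi(y_r-y_s).$$

The factor $\kappa$ does not depend on the $a_r$, and $0<|\kappa|\le\rho^{k^{O(1)}}$.

By the Chinese remainder theorem, $\sum_ra_r/p_r$ runs once through the multiples of $1/N$ modulo 1. The sum of $\cos(2\pi\ell b/N)$ over $b\in\mathbb Z/N$ is $N$ if $N\mid\ell$, and is zero otherwise. Since $N$ is odd, Proposition 2.3(i) yields

$$Z=\frac{2N\kappa}{\eta}\sum_{\ell>0\text{ odd}}q^{N^2\ell^2/8}.$$

The series is positive and at most $2q^{N^2/8}$. Finally, $\eta\ge q^{1/24}/2$ and $N\le2^{k^{O(1)}}$. □

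Proposition 3.2 already gives a doubly exponentially small value. To match Corollary 2.1, we must also place the numbers in a field of degree not much larger than $N^2$. We do so by changing basis in each index $a_r$.

**PROPOSITION 3.3.** *At every admissible point there are real algebraic integers*

$$\hat F_{rs}(\nu),\qquad \hat G_{rs}(\nu,\nu')\ \ (r<s),\qquad P_r(h),$$

*indexed by $0\le\nu<p_r$, $0\le\nu'<p_s$, and $0\le h<kp_r$, with the following properties.*

(i) *Each has degree $k^{O(1)}$ and conjugate norm at most $\rho^{k^{O(1)}}$.*

(ii) *Together they generate a field of degree at most $k^{O(1)}N^2$.*

(iii) *Let $\psi$ range over the permutations of $\{1,\dots,k\}$, and let $(\nu_{rs})$ range over the $k\times k$ integer arrays with $0\le\nu_{rs}<p_r$. Then*

$$\beta=\sum_{\psi,\,(\nu_{rs})}\operatorname{sgn}(\psi)\prod_r\hat F_{r\psi(r)}(\nu_{rr})\prod_{r<s}\hat G_{rs}(\nu_{rs},\nu_{sr})\prod_rP_r\Big(\sum_s\nu_{rs}\Big)\tag{4}$$

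*satisfies $0<|\beta|\le\rho^{-N^2/8+k^{O(1)}}$.*

**PROOF.** We define the numbers first as functions of $\tau$. Put $f_r(a)=\varphi(2a/p_r)$. Let $V_r$ be the Vandermonde matrix with entries $V_r(a,\nu)=f_r(a)^\nu$, where $0^0=1$. Put

$$\delta_r=(\det V_r)^2,\qquad W_r=\det(V_r)\operatorname{adj}(V_r),$$

so that $V_rW_r=\delta_rI$. Define

$$\hat F_{rs}(\nu)=\sum_aW_r(\nu,a)F_{rs}(a),\qquad P_r(h)=\sum_af_r(a)^h,$$

$$\hat G_{rs}(\nu,\nu')=\sum_{a,b}W_r(\nu,a)W_s(\nu',b)G_{rs}(a,b).$$

(i) Each of these functions involves at most two of the primes, and so is integral of level $k^{O(1)}$. The degree bound follows from Propositions 2.4 and 2.5. Each value is a signed sum of at most $2^{k^{O(1)}}$ products of $k^{O(1)}$ real numbers covered by Proposition 3.1(ii). Proposition 2.1 now bounds its conjugate norm. The same bound holds for $\delta_r$.

(ii) Put $m=12R^2$, which is prime to $N$. All our functions belong to $\mathcal F_{mN^2}$. Let $\Gamma$ be the subgroup of $GL_2(\mathbb Z/mN^2)$ consisting of the matrices that are congruent to $I$ modulo $m$ and upper triangular modulo $N^2$. Its index is

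$$|GL_2(\mathbb Z/m)|\cdot N^2\prod_r\Big(1+\frac1{p_r}\Big)\le m^4(k+1)N^2.$$

The group $\Gamma$ is generated by its members of the form $\operatorname{diag}(1,t)$ and its members of determinant 1, and the latter lift to $SL_2(\mathbb Z)$. Apply Proposition 3.1(iii) with $M=RN$. For each such generator there is an integer $t\equiv1\pmod m$, prime to $N$, such that the generator sends $\varphi_x$ to $\varphi_{tx}$ for every $x\in\frac1{RN}\mathbb Z$.

Multiplication by $t$ fixes every multiple of $1/R$ modulo 2. The generator therefore acts by

$$f_r(a)\mapsto f_r(ta),\qquad F_{rs}(a)\mapsto F_{rs}(ta),\qquad G_{rs}(a,b)\mapsto G_{rs}(ta,tb).$$

It permutes the rows of $V_r$, and hence sends $W_r(\nu,a)$ to $W_r(\nu,ta)$. Thus it only reorders the sums defining $\hat F$, $\hat G$, and $P$. These functions are fixed by $\Gamma$, and Proposition 2.5(ii) applies.

(iii) From $V_rW_r=\delta_rI$ we obtain

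$$\delta_rF_{rs}(a)=\sum_\nu\hat F_{rs}(\nu)f_r(a)^\nu,\qquad\delta_r\delta_sG_{rs}(a,b)=\sum_{\nu,\nu'}\hat G_{rs}(\nu,\nu')f_r(a)^\nu f_s(b)^{\nu'}.$$

Expand the determinant in (3) and substitute these expressions. In each term, the index $a_r$ occurs in one factor $F$ and in $k-1$ factors $G$. Summing over $a_r$ produces the factor $P_r$ in (4). Hence

$$\beta=Z\prod_r\delta_r^k.$$

By Proposition 3.2 and the bound on $\delta_r$, it remains to check that $\delta_r\ne0$ at an admissible point. For real $z$ we have

$$\varphi(z)=2q^{1/12}\sin(\pi z)\prod_{n\ge1}\big((1-q^n)^2+4q^n\sin^2\pi z\big),$$

which is a strictly increasing function of $\sin\pi z$. Since $p_r$ is odd, the numbers $\sin(2\pi a/p_r)$, $a\in\mathbb Z/p_r$, are distinct. So are the $f_r(a)$, and $V_r$ is nonsingular. □

We can now prove the main result.

**THEOREM 3.1.** *There are integers $c$ and $k_0$ such that, for every $k\ge k_0$ and every admissible point, there is an $n\times n$ matrix $B$ of real algebraic integers satisfying*

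(i) $n\le k^c$, $\ D(B)\le k^c$, *and* $T(B)\le\rho^{k^c}$;

(ii) $\deg(B)\le k^cN^2$;

(iii) $0<|\operatorname{per}B|\le\rho^{-N^2/9}$.

**PROOF.** Regard the numbers of Proposition 3.3 as variables $X$. We put (4) in the form required by Proposition 2.2.

Consider the quantities $\psi(r)$, $\nu_{rs}$, and $h_{rs}=\nu_{r1}+\dots+\nu_{rs}$. Each has at most $kp_k$ possible values. Introduce one Boolean variable for every quantity and every possible value of it. Call an assignment *valid* if it selects exactly one value for each quantity, makes $\psi$ injective, and satisfies $h_{r1}=\nu_{r1}$ and $h_{rs}=h_{r,s-1}+\nu_{rs}$ for $s>1$. Valid assignments correspond bijectively to the terms of (4).

Validity is a conjunction of $k^{O(1)}$ clauses, so its indicator has an arithmetic formula of size $k^{O(1)}$. If $Y_{rs}$ is the variable expressing $\psi(r)=s$, then on valid assignments

$$\operatorname{sgn}(\psi)=\prod_{r<r',\ s>s'}(1-2Y_{rs}Y_{r's'}).$$

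Every other factor in (4) is determined by at most two of the quantities. It is therefore a sum of $k^{O(1)}$ terms, each a variable from $X$ times at most two Boolean variables. The product of all these expressions is a formula $\Phi(X,Y)$ of size $k^{O(1)}$ whose sum over $Y$ is (4).

Take the matrix supplied by Proposition 2.2 and substitute the numbers of Proposition 3.3. Multiply it by a fixed common denominator $z_0$ of $\Lambda$, and call the result $B$. Statements (i) and (ii) follow from Proposition 3.3. Moreover $\operatorname{per}B=z_0^n\beta$, so

$$0<|\operatorname{per}B|\le\rho^{-N^2/8+k^{O(1)}}.$$

Since $N\ge5^k$, statement (iii) holds once $k$ exceeds an absolute constant. □

**COROLLARY 3.1.** *Let $B$ be as in Theorem 3.1, and put $d=\deg(B)$ and $L=L(B)$. For all large $k$ we have $d\ge2^k$, both $n$ and $D(B)$ are at most $(\log d)^c$, and*

$$2^{(1-d)L}\le|\operatorname{per}B|\le2^{-dL/(18(\log d)^{3c})}.$$

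**PROOF.** By (i), $L\le2k^{2c}\log\rho$. Corollary 2.1 and (iii) give $dL\ge\frac19N^2\log\rho$, so $d\ge N^2/(18k^{2c})\ge2^k$ for large $k$. By (ii), $dL\le2k^{3c}N^2\log\rho$. Hence

$$-\log|\operatorname{per}B|\ge\tfrac19N^2\log\rho\ge\frac{dL}{18k^{3c}}\ge\frac{dL}{18(\log d)^{3c}}.\qquad\square$$

As in [1, Section 5], a real algebraic number can be encoded by its minimal polynomial and a rational isolating interval. An algebraic integer of degree $k^{O(1)}$ and conjugate norm at most $2^{k^{O(1)}}$ has such an encoding of length $k^{O(1)}$. Taking $\tau=i$ in Theorem 3.1, so that $\rho^{-N^2/9}\le2^{-25^k}$, we obtain the following.

**COROLLARY 3.2.** *There is an $\varepsilon>0$ such that, for infinitely many $E$, some matrix $B$ of real algebraic integers with an encoding of $E$ bits satisfies $0<|\operatorname{per}B|\le2^{-2^{E^\varepsilon}}$.*

## 4. Consequences for Linear Programming

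We first give two unconditional examples, both with $\tau=i$ and $k$ large. We then consider what a general improvement of the bounds in [1] would entail.

**EXAMPLE 4.1.** Encode an LP sparsely, by listing its nonzero coefficients and their positions. Suppose the encoding has $E$ bits and the coefficients are algebraic integers in a field of degree $d$. Then every minor has conjugate norm at most $2^{O(E)}$, so a nonzero optimal value has magnitude at least $2^{-O(dE)}$. We show that $d$ cannot be replaced here by any polynomial in the individual degrees.

A $k\times k$ determinant is the sum, over the source-to-sink paths of an acyclic network with $k^{O(1)}$ arcs, of the products of the arc labels, where each label is a matrix entry or $\pm1$ [14]. Take such a network for each of the $N$ terms of (3), and follow it by a path carrying the factors $G_{rs}(a_r,a_s)$. Join these networks in parallel, subdividing arcs if necessary so that no two have the same endpoints. Introduce one variable for each node and consider

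$$\max\ x_{\rm sink}\quad\text{subject to}\quad x_{\rm source}=1,\qquad x_v=\sum_{u\to v}\operatorname{label}(u,v)\,x_u\quad(v\ne{\rm source}).$$

This LP has a single feasible point, and its value is $Z$. Its encoding length satisfies $N\le E\le Nk^{O(1)}$, and $k\le\log E$. Every coefficient therefore has degree $(\log E)^{O(1)}$, while Proposition 3.2 gives

$$0<|Z|\le2^{-N^2}\le2^{-E^2/(\log E)^{O(1)}}.$$

Quadratic precision is easy to force with one coefficient of degree about $E$. The point of the example is that all the individual degrees are polylogarithmic.

**EXAMPLE 4.2.** The full doubly exponential effect occurs for the expected value of an LP with a random right-hand side. Let $B$ be as in Theorem 3.1, let $K=\lceil(nT(B))^n\rceil$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. The four inequalities

$$\pm(z-y)\le K(1-\xi_s),\qquad\pm(z+y)\le K(1+\xi_s)$$

are equivalent to $z=\xi_sy$ and $|y|\le K$. Using them, impose

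$$y_0=1,\qquad z_{rs}=\xi_sy_{r-1},\qquad y_r=\sum_sB_{rs}z_{rs},\qquad y_{n+s}=\xi_sy_{n+s-1}\qquad(1\le r,s\le n),$$

and maximize $y_{2n}$. The program has an encoding of $k^{O(1)}$ bits, and the signs occur only on its right-hand side. Its value is $\prod_s\xi_s\prod_r(B\xi)_r$. A monomial of this product has nonzero mean only if every sign is chosen exactly once from the factors $(B\xi)_r$. The expected value is therefore $\operatorname{per}B$, which is nonzero and has magnitude at most $2^{-25^k}$.

We return to ordinary LPs. It suffices to consider *square systems* $Ax\le b$, in which $A$ is nonsingular of order $r\ge2$ and all entries are real algebraic integers. Such a system has the single vertex $\bar x=A^{-1}b$. Let $D$ and $T$ be the largest degree and the largest conjugate norm of an entry of $A$ or $b$, and let $L=r\log(rT)$. Proposition 3.3 of [1] gives $\|\bar x\|_\infty\le2^{dL}$, and this bound determines the starting region of the algorithm there.

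**DEFINITION.** A *rational determinantal representation* of the $n\times n$ permanent is a square matrix, each of whose entries is a variable or a rational number, whose determinant is identically equal to that permanent.

**THEOREM 4.1.** *Let $a>0$, and let $0<\varepsilon<1/c$, where $c$ is the constant of Theorem 3.1.*

(i) *Suppose every square system satisfies $\|\bar x\|_\infty\le2^{(rD)^aL}$. Then, for all large $n$, every rational determinantal representation of the $n\times n$ permanent has order at least $2^{n^\varepsilon}$.*

(ii) *Suppose every square system satisfies $\|\bar x\|_\infty\le2^{(rDL)^a}$. Then, for all large $n$, every such representation has binary encoding length at least $2^{n^\varepsilon}$.*

**PROOF.** Fix a large $n$ and a representation of order $r$. Let $z$ be the least common denominator of its constants. Let $h$ be the least positive integer such that $z$, and $z$ times each constant, have magnitude at most $2^h$.

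Put $k=\lfloor n^{1/c}\rfloor$. For any admissible point, take $B$ from Theorem 3.1 and enlarge it to order $n$ by adjoining an identity block. Substitute $B$ into the representation and multiply by $z$. The resulting matrix $A$ has real algebraic integer entries, and

$$D(A)\le k^c,\qquad T(A)\le2^h\rho^{k^c},\qquad0<|\det A|\le2^{hr}\rho^{-N^2/9}.$$

By Hadamard's inequality, some entry of $A^{-1}$ has magnitude at least $r^{-1/2}|\det A|^{-1/r}$. Let $b$ be the unit vector that selects its column. The system $Ax\le b$ then satisfies

$$\log\|\bar x\|_\infty\ge\frac{N^2\log\rho}{9r}-h-\log r,\qquad L\le r(\log r+h+k^c\log\rho).\tag{5}$$

Under the hypothesis of (i), divide by $\log\rho$ and let $\rho$ tend to infinity through admissible values, keeping $r$, $h$, and $k$ fixed. This gives

$$25^k\le N^2\le9\,r^{a+2}k^{c(a+1)},$$

so $r\ge2^{k/(a+2)}$ for large $k$.

Under the hypothesis of (ii), take $\rho=e^{2\pi}$. Then (5) bounds $25^k$ by a polynomial in $r$, $h$, and $k$ that depends only on $a$ and $c$. Hence $r+h$ is exponential in $k$. Since $r+h$ is at most a constant multiple of the encoding length, so is that length.

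Both conclusions follow because $\varepsilon<1/c$. □

## 5. Remarks

1\. We have not decided whether the vertices of an LP obey a bound that is singly exponential in its dimension, conjugate size, and individual degrees. Corollary 3.1 shows that the determinant estimate behind such a bound would have to be false for permanents. Theorem 4.1 shows that any proof, by whatever method, would also be a lower bound for the permanent. Our results concern the magnitudes of numbers, and we claim no lower bound on the running time of arbitrary algorithms.

2\. Formula (3) is close to being a determinant. If the factors $G_{rs}$ were absent, multilinearity would turn the whole sum into one determinant of order $k$. Expressing $Z$, up to a nonzero factor of moderate size, as a determinant of order $N^{o(1)}$ in the same numbers and small rational constants would make Example 4.1 superpolynomial. We do not know whether this is possible.

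3\. The degrees of our entries grow polynomially with $k$. The construction does not address permanents whose entries have bounded degree, such as square roots of integers, nor the sum-of-square-roots problem.

## References

[1] I. Adler and P. A. Beling, Polynomial Algorithms for Linear Programming over the Algebraic Numbers, *Algorithmica* 12 (1994), 436–457.

[2] P. A. Beling, Exact Algorithms for Linear Programming over Algebraic Extensions, *Algorithmica* 31 (2001), 459–478.

[3] P. Bürgisser, *Completeness and Reduction in Algebraic Complexity Theory*, Springer-Verlag, Berlin, 2000.

[4] C. Burnikel, R. Fleischer, K. Mehlhorn, and S. Schirra, A Strong and Easily Computable Separation Bound for Arithmetic Expressions Involving Radicals, *Algorithmica* 27 (2000), 87–99.

[5] C. S. Elder, Square-Root Comparison, Turnpike, and Exact Semidefinite Feasibility, arXiv:2611.34535, 2026.

[6] G. Frobenius, Über die elliptischen Functionen zweiter Art, *Journal für die reine und angewandte Mathematik* 93 (1882), 53–68.

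[7] P. Hrubeš, On the Real τ-Conjecture and the Distribution of Complex Roots, *Theory of Computing* 9 (2013), 403–411.

[8] N. Kayal and C. Saha, On the Sum of Square Roots of Polynomials and Related Problems, *ACM Transactions on Computation Theory* 4(4) (2012).

[9] P. Koiran, Valiant's Model and the Cost of Computing Integers, *Computational Complexity* 13 (2004), 131–146.

[10] P. Koiran, Shallow Circuits with High-Powered Inputs, *Proceedings of Innovations in Computer Science*, 2011, pp. 309–320.

[11] D. S. Kubert and S. Lang, *Modular Units*, Springer-Verlag, New York, 1981.

[12] S. Lang, *Elliptic Functions*, 2nd edn., Springer-Verlag, New York, 1987.

[13] Y. Li, J. Tang, and C. Fang, Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations, arXiv:2612.15390, 2026.

[14] M. Mahajan and V. Vinay, Determinant: Combinatorics, Algorithms, and Complexity, *Chicago Journal of Theoretical Computer Science* (1997), Article 5.

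[15] D. Mumford, *Tata Lectures on Theta I*, Birkhäuser, Boston, 1983.

[16] OpenAI, A Cubic Lower Bound for Border Determinantal Complexity of the Permanent, preprint, github.com/openai/math, September 2026.

[17] J. Qian and C. A. Wang, How Much Precision Is Needed to Compare Two Sums of Square Roots of Integers?, *Information Processing Letters* 100 (2006), 194–198.

[18] S. Ramanujan, Modular Equations and Approximations to π, *Quarterly Journal of Mathematics* 45 (1914), 350–372.

[19] L. G. Valiant, Completeness Classes in Algebra, *Proceedings of the 11th ACM Symposium on Theory of Computing*, 1979, pp. 249–261.
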